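\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{define}{Definition}[section]
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\imm}{\vec{\imath}}
\newcommand{\spr}[2]{\langle #1; #2\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\Dop}{D_{\mathrm{op}}}
\newcommand{\Qin}{Q_{\mathrm{in}}}
\newcommand{\Tin}{T_{\mathrm{in}}}

\title{A Short Convergence Proof for an Algorithm of Reactive 3D Surface Scan by a Nonholonomic Mobile Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

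\section{Introduction}
Inspection of a ship hull, a storage tank, or a reef requires a robot to approach a surface and then pass close to each of its points. This task is known as sweep coverage \cite{Gage}. Much of the work on it, surveyed in \cite{GC}, plans a geometric path, for instance along successive horizontal slices of the surface \cite{Atkar}. Matveev, Ovchinnikov, and Savkin \cite{MOS,MOSj} proposed a feedback law instead. It is meant for a robot with constant speed and bounded turning rate that senses only the vertical direction, its altitude, and its horizontal distance to the surface.

Their main result \cite[Theorem 5.1]{MOS} says that a suitably tuned law makes the robot scan the surface repeatedly and safely, with one tuning for a whole compact set of initial states. The surface is assumed to be smooth and nowhere horizontal. Throughout an operational zone, the horizontally nearest point must be unique, and the horizontal equidistant curves must bend less sharply than the robot can turn. The robot starts horizontally, with room for a full turn to either side.

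This paper gives a short self-contained proof of that theorem. The groundwork for the original proof is laid in \cite[Lemmas 3.2, 4.2, 4.3]{MOS}. There a moving frame is differentiated along the surface, the second time derivative of the distance is expressed through the whole second fundamental form, and the control axes are resolved in the frame. The result is a system of coupled tuning inequalities. Two observations make all this unnecessary.
\begin{enumerate}
\item The altitude and the pitch angle obey a closed system that can be solved by inspection.
\item The distance loop needs only one strict inequality. For level flight parallel to the surface, with no control spent on pitching, this inequality is exactly the curvature assumption. By compactness it survives every small perturbation, which disposes of all the three-dimensional coupling terms at once.
\end{enumerate}
The only differential geometry left is the Frenet formula for a plane curve. The text of the journal paper \cite{MOSj}, to which \cite{MOS} defers the rest of its proof, was not available to us, so our comparison is with \cite{MOS}.

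The outline of the argument for the distance loop is not new. The splitting of the switching surface into an attracting and a repelling part, the rotation argument on the initial circle, and the scalar equation of sliding all come from the planar theory. See \cite{MTS} and especially \cite[Lemmas 4--6]{WMS}, where a parameter is also chosen by continuity. Smoothness of the distance is obtained by the classical inverse function argument; see \cite[\S14.6]{GT} and, for moving curves, \cite[Theorem 2.1]{MM}. Bounds on the gradient and Hessian of a field were used for planar isoline tracking in \cite{DY}.

We make two points of the statement in \cite{MOS} explicit. First, uniqueness of the nearest point is assumed in the whole operational zone, which is how it is used there. Second, we exclude those Filippov solutions that \emph{begin by sliding along the repelling part} of the switching surface. No initial state is excluded. This convention is not mentioned in \cite{MOS}, but we show that without it safety can fail even for parameters recommended there.

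Section~\ref{s.setup} describes the robot and its task. Section~\ref{s.ass} contains the assumptions and the one geometric fact we need, and Section~\ref{s.obj} defines the control objective. The theorem is stated and proved in Section~\ref{s.law}. Section~\ref{s.ex}, which the proof does not use, gives the example that justifies the convention.

\section{Description of the Robot and of the Scanning Problem}\label{s.setup}
The setting is that of \cite{MOS}. The position $\bldr\in\br^3$ of the robot and its unit heading vector $\imm$ obey
\begin{equation}\label{model}
\dot{\bldr}=v\imm,\qquad \dot{\imm}=\vec u,\qquad \spr{\vec u}{\imm}=0,\qquad \|\vec u\|\le\ov u .
\end{equation}
Here $v,\ov u>0$ are constants and $\vec u$ is the control. The minimal turning radius is $R:=v/\ov u$. A fixed unit vector $\vec h$ is called vertical, and $h(\bldr)=\spr{\bldr}{\vec h}+\mathrm{const}$ is the altitude.

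A part of the boundary of an unknown body $D$ is to be scanned between the altitudes $h_-<h_+$. To leave room for reversing the vertical motion, we fix $\Delta_h>0$ and work in the layer
\[
L:=\{\bldr: h_--\Delta_h\le h(\bldr)\le h_++\Delta_h\}.
\]
The surface $B$ to be scanned is a connected component of $\partial D\cap L$. For $\bldr\in L$, let $d(\bldr)$ be the distance from $\bldr$ to the horizontal slice of $B$ at the altitude $h(\bldr)$. As in \cite{MOS}, the distance reading refers to $B$, and other parts of $\partial D$ play no role.

The robot knows $\vec h$ in its own frame and has access to $h$, $d$, and their time derivatives. It should sweep the range $[h_-,h_+]$ up and down with $d$ tending to a given value $d_0$, and always keep $d\ge\dsafe>0$.

\section{Assumptions, Notations, and the Distance Function}\label{s.ass}
\begin{assumption}\label{a.smooth}
The body $D$ is a compact three-dimensional $C^3$ manifold with boundary. Its inner unit normal $N_b$ is not vertical at any $b\in B$.
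\end{assumption}
The horizontal slices of $B$ are then simple closed curves. We use the following notations:
\begin{itemize}
\item $\vec n_b$ --- the horizontal component of $N_b$, scaled to unit length;
\item $T_b:=\vec n_b\times\vec h$ --- the unit tangent to the slice through $b$;
\item $k_b$ --- the signed curvature of this slice, so that the derivative of $\vec n$ along $T_b$ is $-k_bT_b$;
\item $b_{\bldr}$ --- a point of $B$ horizontally nearest to $\bldr$;
\item $D_V$ --- the derivative in the direction $V$;
\item $\nabla d$, $d''[\cdot,\cdot]$ --- the gradient and the Hessian of $d$ in $\br^3$.
\end{itemize}
At a point $\bldr$, the symbols $\vec n,T,k$ stand for the values at $b_{\bldr}$.

Let $\dsafe\le d_-<d_0<d_+<\infty$. The \emph{operational zone} $\Dop$ is the compact set of points $\bldr\in L$ that lie on the free side of $B$ and satisfy $d_-\le d(\bldr)\le d_+$.
\begin{assumption}\label{a.curv}
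For every $\bldr\in\Dop$, the point $b_{\bldr}$ is unique and
\begin{equation}\label{curv}
R|k|<1+k\,d(\bldr).
\end{equation}
\end{assumption}
By Meusnier's formula, $k=\mathbf{II}[T;T]/\sin\theta$, where $\mathbf{II}$ is the second fundamental form and $\theta$ is the angle between $N$ and $\vec h$. Thus \eqref{curv} is the inequality $R<1/|k|+d\sgn k$ of \cite[Assumption 3.3]{MOS}. In \cite{MOS}, uniqueness of $b_{\bldr}$ is worded for $d=d_0$ and then used throughout $\Dop$, for example when $b_{\bldr}$ is differentiated in Lemma 4.2.

For a horizontal initial heading, the \emph{initial disks} are the two closed horizontal disks of radius $R$ that are tangent to this heading at the initial position.
\begin{assumption}\label{a.init}
The initial heading is horizontal, and the interior of $\Dop$ contains both initial disks.
\end{assumption}

\begin{lemma}\label{l.dist}
Under Assumptions {\rm\ref{a.smooth}} and {\rm\ref{a.curv}}, the function $d$ and the fields $\vec n,T$ are of class $C^2$ on $\Dop$. The horizontal component of $\nabla d$ is $-\vec n$, and $v\,|d''[T,T]|<\ov u$.
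\end{lemma}
\begin{proof}
The map $\Phi(b,p):=b-p\,\vec n_b$ on $B\times\br$ is of class $C^2$, and $\bldr=\Phi(b_{\bldr},d(\bldr))$ for $\bldr\in\Dop$. Its derivatives along the slice and with respect to $p$ are
\begin{equation}\label{dphi}
(1+kp)\,T\qquad\text{and}\qquad-\vec n .
\end{equation}
At $(b_{\bldr},d(\bldr))$ they span the horizontal plane by \eqref{curv}. Moreover, $h(\Phi(b,p))=h(b)$ and $B$ has a non-horizontal tangent vector. So $\Phi$ is a local $C^2$ diffeomorphism at this point.

In particular, $\limsup d(\bldr')\le d(\bldr)$ as $\bldr'\to\bldr$. Every limit point of $b_{\bldr'}$ is therefore nearest to $\bldr$, and equals $b_{\bldr}$ by uniqueness. Hence $\bldr'\mapsto(b_{\bldr'},d(\bldr'))$ is the local inverse of $\Phi$ and is of class $C^2$. Inverting \eqref{dphi} gives
\[
D_Td=0,\qquad D_{\vec n}d=-1,\qquad D_T\vec n=-\frac{k}{1+kd}\,T .
\]
The first two equations identify the horizontal component of $\nabla d$. The third gives $d''[T,T]=-\spr{D_T\vec n}{T}=k/(1+kd)$, and \eqref{curv} completes the proof.
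\end{proof}
Since $\nabla d\ne0$, the interior of $\Dop$ is obtained by making the inequalities for $h$ and $d$ strict.

\section{Specification of the Control Objective}\label{s.obj}
The next definition combines Definitions 4.2 and 4.3 of \cite{MOS}.
\begin{define}\label{d.scan}
The robot performs a \emph{repeated scan of $B$ with vertical speed $\eta_*>0$} if $d(t)\ge\dsafe$ for all $t\ge0$, and there are times $0<t_0^-<t_0^+<t_1^-<t_1^+<\cdots$ tending to infinity and positive numbers $\ve_j\to0$ such that:
\begin{enumerate}
\item[\rm i.] on $[t_j^-,t_j^+]$, the altitude runs through the whole of $[h_-,h_+]$, and none of $|\dot h-\eta_j|$, $|d-d_0|$, $|\dot d|$ exceeds $\ve_j$, where $\eta_j=\pm\eta_*$;
\item[\rm ii.] on $(t_j^+,t_{j+1}^-)$, the altitude lies outside $[h_-,h_+]$;
\item[\rm iii.] $\sup_j(t_{j+1}^--t_j^+)<\infty$.
\end{enumerate}
\end{define}

\section{The Control Law and the Proof of its Convergence}\label{s.law}
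For a non-vertical heading, define the pitch angle $\beta\in(-\pi/2,\pi/2)$ and an orthonormal basis of the plane normal to $\imm$ by
\[
\sin\beta=\spr{\imm}{\vec h},\qquad
\imm_h:=\frac{\vec h-\imm\,\sin\beta}{\cos\beta},\qquad
\imm_\bot:=\frac{\vec h\times\imm}{\cos\beta}.
\]
The controller of \cite{MOS} has the positive parameters $\ov u_h<\ov u$, $\eta_*$, $\gamma$, $\mu$, and $\Tin$. (The parameter $\delta$ used there is $\mu/\gamma$.) It has three modes $\boldsymbol{IN}$, $\boldsymbol S^+$, $\boldsymbol S^-$, in which the commanded vertical rate $\eta$ equals $0$, $\eta_*$, $-\eta_*$, respectively.

The mode $\boldsymbol{IN}$ lasts from $t=0$ to $t=\Tin$. It is followed by $\boldsymbol S^+$ if $h\le h_-$, by $\boldsymbol S^-$ if $h\ge h_+$, and by either of them otherwise. Afterwards $\boldsymbol S^+$ changes to $\boldsymbol S^-$ as soon as $h$ exceeds $h_+$, and $\boldsymbol S^-$ changes to $\boldsymbol S^+$ as soon as $h$ falls below $h_-$. In every mode,
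\begin{equation}\label{law}
\vec u=-\ov u_h\sgn(\dot h-\eta)\,\imm_h+\ov u_d\sgn(S)\,\imm_\bot,\qquad S:=\dot d+\chi(d-d_0),
\end{equation}
where $\ov u_d:=\sqrt{\ov u^2-\ov u_h^2}$ and $\chi(p):=\sgn(p)\min\{\gamma|p|,\mu\}$.

We consider Filippov solutions in the open set $\Omega$ of states for which $\bldr$ is interior to $\Dop$ and $\imm$ is not vertical. Such a solution is absolutely continuous and satisfies \eqref{model}, \eqref{law} almost everywhere, with each $\sgn0$ replaced by some number in $[-1,1]$. We use one standard fact \cite[\S7]{Fil}: for a bounded measurable right-hand side, a solution exists from every initial state, and every solution can be continued for all times or until it leaves each compact subset of the domain.

The direction in which the robot goes around $B$ is given by the sign of
\[
c:=\spr{\vec n}{\imm_\bot}=\frac{\spr{\imm}{T}}{\cos\beta}.
\]
We shall see that the surface $S=0$ attracts where $c>0$ and repels where $c<0$. Call a solution \emph{regular} unless $S\equiv0$ and $c<0$ on some initial time interval.

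\begin{theorem}\label{t.main}
Let Assumptions {\rm\ref{a.smooth}} and {\rm\ref{a.curv}} hold, let $\Qin$ be a compact set of initial states satisfying Assumption {\rm\ref{a.init}}, and let $\gamma>0$. There is $\ve\in(0,1/2]$ such that the following is true whenever
\begin{equation}\label{tune}
\ov u_h\le\ve\ov u,\quad \mu<\ve v,\quad \eta_*\le\ve v,\quad
\frac{\eta_*^2}{v\ov u_h}<\min\{\Delta_h,\,h_+-h_-\},\quad \Tin>\frac{2\pi}{\ov u_d}.
\end{equation}
A regular solution starts from each state in $\Qin$. Every maximal regular solution starting in $\Qin$ is defined for all $t\ge0$, stays in $\Dop$, is never vertically oriented, and performs a repeated scan of $B$ with vertical speed $\eta_*$.
\end{theorem}
Conditions \eqref{tune} are met by choosing $\ov u_h$, $\mu$, $\Tin$ first and then any small enough $\eta_*$. In particular, $\eta_*$ may be kept below a prescribed bound. This gives both claims of \cite[Theorem 5.1]{MOS}, the first being the case where $\Qin$ is a single state.

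We prepare the proof with one lemma for each control loop. Both concern an arbitrary Filippov solution that starts in $\Qin$, taken on its maximal interval $[0,t_*)$ of existence in $\Omega$.

\begin{lemma}\label{l.alt}
Let \eqref{tune} hold with $\ve\le1/2$. Then $\beta=0$ in the mode $\boldsymbol{IN}$, and $|\dot h|\le\eta_*$ at all times. The altitude stays in a compact subset of $(h_--\Delta_h,h_++\Delta_h)$, and the mode switches do not accumulate. If $t_*=\infty$, there are times $t_j^\pm\to\infty$ satisfying {\rm ii} and {\rm iii} of Definition {\rm\ref{d.scan}} such that on $[t_j^-,t_j^+]$ the altitude runs through $[h_-,h_+]$ with $\dot h\equiv\pm\eta_*$.
\end{lemma}
\begin{proof}
Since $\spr{\imm_h}{\vec h}=\cos\beta$ and $\spr{\imm_\bot}{\vec h}=0$, the vertical components of \eqref{model} read
\[
\dot h=v\sin\beta,\qquad \dot\beta=-\ov u_h\sgn(v\sin\beta-\eta),\qquad\beta(0)=0 .
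\]
So within each mode, $\beta$ moves towards $\arcsin(\eta/v)$ at the speed $\ov u_h$ and stays there on arrival. Hence $\beta=0$ in $\boldsymbol{IN}$, and always $|\beta|\le\beta_*:=\arcsin(\eta_*/v)$. It also follows that no mode lasts forever.

While $\beta$ travels between $0$ and $\pm\beta_*$, the altitude changes by at most
\[
H:=\frac{v(1-\cos\beta_*)}{\ov u_h}\le\frac{\eta_*^2}{v\ov u_h}<\min\{\Delta_h,\,h_+-h_-\}.
\]
Therefore $h$ stays between $\min\{h(0),h_--H\}$ and $\max\{h(0),h_++H\}$.

Every scan mode after the first crosses the whole range $[h_-,h_+]$. It thus lasts at least $(h_+-h_-)/v$ and, as $H<h_+-h_-$, ends with $|\beta|=\beta_*$. So each scan mode from the third on begins with $h=h_\pm$ and $\beta=\pm\beta_*$. The pitch then changes linearly to $\mp\beta_*$ in the time $2\beta_*/\ov u_h$. Meanwhile $h$ is outside the range, and by symmetry it returns to $h_\pm$ exactly when this reversal ends. The range is then crossed with $\dot h\equiv\mp\eta_*$. Take these crossings as the intervals $[t_j^-,t_j^+]$.
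\end{proof}

\begin{lemma}\label{l.slide}
Let \eqref{tune} hold with $\ve$ small enough, depending only on $B,\Dop,v,\ov u,\gamma$. If $S(t_0)=0$, then $c(t_0)\ne0$. Near $t_0$, the function $|S|$ is nonincreasing if $c(t_0)>0$ and nondecreasing if $c(t_0)<0$.
\end{lemma}
\begin{proof}
By the chain rule, $\dot d=v\spr{\nabla d}{\imm}$ and $\ddot d=v\spr{\nabla d}{\vec u}+v^2d''[\imm,\imm\,]$. The vector $\imm_\bot$ is horizontal, so $\spr{\nabla d}{\imm_\bot}=-c$ by Lemma~\ref{l.dist}. The function $\chi$ has the Lipschitz constant $\gamma$. Thus $S$ is Lipschitz in time and, almost everywhere,
\begin{equation}\label{sdot}
\dot S/v=-\ov u_d\,c\sgn S+w,\qquad
|w|\le W:=v\,|d''[\imm,\imm\,]|+\ov u_h\|\nabla d\|+\gamma\,|\spr{\nabla d}{\imm}| .
\end{equation}
Regard $\dot h$, $\dot d$, and
\[
F:=\ov u_d\,|\spr{\imm}{T}|-W
\]
as continuous functions of $(\bldr,\imm,\ov u_h)$ on the compact set $\Dop\times\{\|\imm\,\|=1\}\times[0,\ov u]$. Where $\dot h=\dot d=\ov u_h=0$, we have $\imm=\pm T$, and so $F=\ov u-v|d''[T,T]|>0$ by Lemma~\ref{l.dist}. By compactness, for all small $\ve$,
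\begin{equation}\label{key}
|\dot h|\le\ve v,\quad|\dot d|\le\ve v,\quad\ov u_h\le\ve\ov u\qquad\Longrightarrow\qquad F>0 .
\end{equation}
The premises hold near $t_0$, because $|\dot h|\le\eta_*$ and $|\dot d(t_0)|\le\mu<\ve v$. As $|c|\ge|\spr{\imm}{T}|$, we get $\ov u_d|c|>W\ge0$ there. By \eqref{sdot}, the derivative of $|S|$ has the sign of $-c$ at almost all nearby times with $S\ne0$. It vanishes at almost all times with $S=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Take $\ve\le1/2$ as in Lemma~\ref{l.slide}. Enlarge the initial disks to the radius $v/\ov u_d\le R/\sqrt{1-\ve^2}$, keeping their tangency at the initial position. The union of the original disks over $\Qin$ is a compact subset of the interior of $\Dop$. After decreasing $\ve$, all the enlarged disks lie in this interior too.

\emph{Existence.} All solutions are regular unless $S(0)=0$ and $c(0)<0$. In that case the horizontal turn $\vec u=\ov u_d\imm_\bot$ gives $\dot S>0$ for small $t$, by \eqref{key} and \eqref{sdot} with $1$ in place of $\sgn S$. So this turn is the beginning of a regular solution. From now on, consider any regular solution.

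\emph{Reaching.} We claim that $S(t_1)=0$ and $c(t_1)>0$ at some time $t_1\in[0,t_*)$. Suppose that $t_1=0$ does not qualify. Then $S\ne0$ for all small $t>0$: by continuity if $S(0)\ne0$, and by regularity and Lemma~\ref{l.slide} otherwise. As long as $S\ne0$ and $t\le\Tin$, the robot runs along the boundary of an enlarged disk at the angular speed $\ov u_d$.

Suppose that it completes a lap in this way, which takes the time $2\pi/\ov u_d<\Tin$. The polar angle of $\imm$ changes by $\pm2\pi$. That of $\vec n$ has zero net change, since $\vec n$ is a continuous unit field on the disk. Hence $\imm=\vec n$ at one instant of $(0,2\pi/\ov u_d]$ and $\imm=-\vec n$ at another. At these instants $\dot d=-v$ and $\dot d=v$, respectively. As $|\chi|\le\mu<v$, the function $S$ changes sign, a contradiction.

So $S$ has a first positive zero $t_1$. Since $|S|$ falls to zero at $t_1$, Lemma~\ref{l.slide} gives $c(t_1)>0$.

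\emph{Sliding.} Let $t_2$ be the supremum of the times $t<t_*$ such that $S\equiv0$ on $[t_1,t]$. By Lemma~\ref{l.slide}, $c$ cannot vanish while $S=0$, so it remains positive. If $t_2<t_*$, the same lemma shows that $|S|$ is nonincreasing near $t_2$. Then $S$ vanishes beyond $t_2$, which is impossible. Therefore
\begin{equation}\label{ode}
\dot d=-\chi(d-d_0)\qquad\text{on }[t_1,t_*).
\end{equation}

\emph{Conclusion.} By \eqref{ode}, $d$ moves monotonically from $d(t_1)$ towards $d_0$. So on $[0,t_*)$ it stays in a compact subset of $(d_-,d_+)$. Together with Lemma~\ref{l.alt}, this confines the state to a compact subset of $\Omega$. Hence $t_*=\infty$, the heading is never vertical, and $d>d_-\ge\dsafe$ at all times. Equation \eqref{ode} also gives $d\to d_0$ and $\dot d\to0$. Definition~\ref{d.scan} is satisfied with the times from Lemma~\ref{l.alt} and
\[
\ve_j:=2^{-j}+\sup_{t\ge t_j^-}\big(|d(t)-d_0|+|\dot d(t)|\big).\qedhere
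\]
\end{proof}

\emph{Explicit tuning.} The theorem needs no formula for $\ve$, but one is easy to get. Let $G\ge1$, $M$, and $K<1/R$ be upper bounds on $\Dop$ for $\|\nabla d\|$, $\|d''\|$, and $|d''[T,T]|$, respectively. Write $\imm=xT+y\vec n+z\vec h$. The premises of \eqref{key} give $|z|\le\ve$ and $|y|\le(1+G)\ve$, so $\|\imm-xT\|\le3G\ve$. Hence
\[
|x|\ge1-3G\ve,\qquad |d''[\imm,\imm\,]|\le K+6GM\ve,\qquad \ov u_d\ge(1-\ve)\ov u .
\]
It follows that $F\ge\ov u-vK-\ve(5G\ov u+6GMv+\gamma)$. Also, each enlarged disk lies within $2(v/\ov u_d-R)\le2R\ve^2$ of the original one. If $\ell$ is the distance from the union of the initial disks to $\partial\Dop$, it thus suffices to take
\[
\ve<\min\left\{\frac{\ov u-vK}{5G\ov u+6GMv+\gamma},\ \sqrt{\frac{\ell}{2R}}\right\}.
\]

\section{Illustrative Example: Outer Scan of a Circular Cylinder}\label{s.ex}
Regularity matters only for initial states with $S=0$ and $c<0$. For a single initial state, a small $\mu$ rules out this case unless $d=d_0$ and $\imm=-T$. It cannot be ruled out in this way if $\Qin$ contains all horizontal headings at some point. We show that the excluded solutions may then be unsafe.

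Let $B$ be a vertical circular cylinder of radius $\rho=10R$, scanned from outside, and let
\[
\dsafe=d_-=R/4,\qquad d_0=R/2,\qquad d_+=10R .
\]
Let $\Qin$ consist of all horizontal headings at one point with $d=5R$ and $h\in(h_-,h_+)$. Assumptions \ref{a.smooth}--\ref{a.init} hold.

\begin{proposition}
In this scenario, let $\ve$ be chosen as in the proof of Theorem~{\rm\ref{t.main}}, and let the parameters satisfy \eqref{tune}. Then some non-regular Filippov solution starting in $\Qin$ violates the safety margin.
\end{proposition}
\begin{proof}
Let $\varphi$ be the angle from $T$ to the horizontal component of $\imm$, counted towards $\vec n$. Then
\[
c=\cos\varphi,\qquad \dot d=-v\cos\beta\sin\varphi,\qquad
\dot\varphi=\frac{\ov u_d\sgn S}{\cos\beta}-\frac{v\cos\beta\cos\varphi}{\rho+d}.
\]
Since $\mu<v$, some state in $\Qin$ has $S=0$ and $c>0$. By the proof of the theorem, a solution starting there has $S\equiv0$, $\varphi\in(0,\pi/2)$, $d\to d_0$, and $\varphi\to0$.

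Reflect this solution in the plane through the axis of the cylinder and the initial point. The reflection preserves $h,\beta,d,S$, replaces $\varphi$ by $\pi-\varphi$, and changes the sign of the number that stands for $\sgn S$. The result is again a Filippov solution. Indeed, for $c\ne0$ the functions $S$ and $\dot h$ have independent differentials with respect to $(\varphi,\beta)$, so each $\sgn0$ in \eqref{law} may independently take any value in $[-1,1]$.

Follow the reflected solution until $d<0.6R$ and $\cos\varphi<-0.8$. From then on, put $-1$ in place of $\sgn S$. By \eqref{sdot} and \eqref{key}, $S$ becomes negative, and by Lemma~\ref{l.slide} it cannot return to zero while $c<0$. So we still have a solution as long as $\varphi\in(\pi/2,\pi)$ and $d>\dsafe$. During this time $-\ov u/\cos\beta\le\dot\varphi\le-\ov u/2$, and hence
\[
\dot d/\dot\varphi\ge R\cos^2\beta\,\sin\varphi\ge\tfrac34R\sin\varphi .
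\]
By the time $\varphi$ reached $\pi/2$, the distance would have dropped by more than $\frac34\cdot0.8R=0.6R$. So the robot arrives at $d=\dsafe$ earlier, and does so with $\dot d<0$.
\end{proof}
The tuning inequalities of \cite[Section 5]{MOS} hold together with \eqref{tune} if $\ov u_h,\mu,\gamma$ and then $\eta_*$ are taken small enough, and $\Tin>2\pi/\ov u_d$. Thus the recommendations of \cite{MOS} also require that sliding along the repelling part be excluded.

\end{document}
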